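# Limited Independence and Zero-Error List Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A codebook with i.i.d. codewords ceases to be a zero-error $L$-list code at a birthday-type threshold, studied by Noorzad, Effros, Langberg, and Kostina. We determine how far this threshold can move when the codewords keep their distribution but are only $r$-wise independent. For fixed $L$ and $L+2\le r\le 2L+2$, the threshold rate grows by a factor of at most $(L+1)/(r-L-1)$. This factor is optimal: it is attained by channels with growing alphabets, and approached by fixed discrete memoryless channels with non-product codeword distributions. For $r\le L+1$, no bound holds uniformly over channels. For $r=2L+1$ and codewords with i.i.d. letters, we find the exact threshold rate of every discrete memoryless channel. It has a single-letter form and strictly exceeds the i.i.d. threshold whenever the latter is positive.

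## I. Introduction

Under a vanishing-error criterion, the usual random coding argument works equally well with fully independent and with pairwise independent codewords. Under a zero-error criterion, the amount of independence matters. A single set of $L+1$ confusable codewords ruins a code with list size $L$, and independence forces such sets to appear.

Noorzad, Effros, Langberg, and Kostina [1] quantify this effect through a functional $I_{L+1}$ of the channel and the input distribution. For codebooks with i.i.d. entries, they show that zero error holds with probability tending to one if

$$R<\frac{L}{L+1}I_{L+1},\tag{1}$$

and that it cannot do so unless

$$R\le LI_{L+1}.\tag{2}$$

Their achievability proof examines $L+1$ codewords at a time, and their converse examines $2L+2$. We ask how far the independence assumption in the converse can be weakened, and at what cost.

Our first main result gives the worst-case cost for every degree of independence $r$. For $L+2\le r\le 2L+2$, if $m$ i.i.d. codewords are likely to contain a confusable set, then so is every $r$-wise independent codebook with the same codeword distribution and size much larger than

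$$m^{(L+1)/(r-L-1)}.$$

This is Theorem 1. Theorem 2 constructs codebooks showing that the exponent cannot be lowered for any $L$ and $r$ in this range, and that no finite exponent works for all channels when $r\le L+1$. For i.i.d. letters, the resulting bounds run from (2) at $r=L+2$ to the rate in (1) at $r=2L+2$.

Our second main result, Theorem 5, gives the exact threshold at $r=2L+1$ for every channel with i.i.d. input letters. Whenever $I_{L+1}>0$, giving up this one degree of independence strictly increases the achievable rate.

### A. The Birthday Problem

Over the identity channel, a codebook fails when $L+1$ messages share a codeword, or birthday. For $M$ independent birthdays with distribution $P$, this is unlikely precisely when $M\ll 2^{\frac{L}{L+1}H_{L+1}(P)}$, where $H_{L+1}$ is Rényi entropy [1, Corollary 8]. Theorem 6 shows that for $L+2\le r\le 2L+1$, the condition for the best $r$-wise independent assignment is $M\ll 2^{H_\infty(P)}$, where $H_\infty$ is min-entropy.

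### B. Prior Works

Expurgating a random codebook gives rate $I_{L+1}$; see Elias [2] and Körner and Marton [3]. Expurgation does not, however, preserve independence. Guruswami, Mosheiff, Resch, Silas, and Wootters [4] prove that the first-moment rate is the true threshold for a broad class of properties of uniformly random codes. Their ensembles are fully independent.

One case of a gain from limited independence is classical. Random binary affine codes are three-wise independent and meet the Gilbert–Varshamov bound, while fully random codes reach half that rate [5]. This relies on additive structure and uniform inputs. Theorem 5 needs neither and covers all list sizes.

Alon and Nussboim [6] study subgraph thresholds in graphs with $r$-wise independent edges. Benjamini, Gurel-Gurevich, and Peled [7] determine, up to a constant factor, the independence that preserves the threshold of the tribes function. The principle behind our Lemma 9, that $2L+1$ variables cannot include more than $L$ from each of two groups, also underlies their Lemma 22. Pătraşcu and Thorup [8] use rare events to correct the moments of hash functions, as our constructions do. Lemma 7 is a rooted second-moment estimate of the kind used by Spencer [9], and we use the polynomial construction of Joffe [10] throughout.

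Section II gives definitions, Section III states the results, and Section IV proves them.

## II. Confusable Tuples and Limited Independence

Fix $L\ge1$ and write $K:=L+1$ and $[M]:=\{1,\dots,M\}$. Logarithms are binary.

Let $(\mathcal X,W(y|x),\mathcal Y)$ be a channel with finite alphabets. An input $x$ *reaches* $y$ if $W(y|x)>0$. A tuple in $\mathcal X^K$, possibly with repeated entries, is *confusable* if its entries reach a common output. Let $\mathcal S$ denote the set of confusable tuples. For the memoryless extension $W^n$, a tuple of words is confusable if and only if it is confusable in every position.

A codebook $F:[M]\to\mathcal X$ is a zero-error $L$-list code if and only if no $K$ distinct messages have confusable codewords [1, Proposition 2]. Otherwise we say that $F$ *fails*.

Let $P$ be a distribution on $\mathcal X$. We discard inputs of probability zero. The functional in (1) is

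$$I_{L+1}:=-\frac1L\log P^K(\mathcal S).$$

A random codebook is *$r$-wise independent with distribution $P$* if the codewords of any $r$ or fewer messages are i.i.d. with distribution $P$. Let $\varepsilon_r(M;W,P)$ be the least failure probability of such a codebook of size $M$. Let $\varepsilon_\infty(M;W,P)$ be the failure probability of the i.i.d. codebook. These quantities are nondecreasing in $r$ and $M$. We omit $W$ and $P$ when they are clear, and we round codebook sizes down to integers.

## III. Zero-Error List Codes with $r$-wise Independent Codewords

We begin with a converse for arbitrary sequences of channels. It includes the setting of [1, Theorem 4], in which $W_n=W^n$ and $P_n$ is arbitrary.

**Theorem 1.** *Let $r=K+s$ with $s\in[K]$. Consider channels $W_n$, input distributions $P_n$, and positive integers $m_n,M_n$ with $m_n^K/M_n^s\to0$. If*

$$\liminf_{n\to\infty}\varepsilon_\infty(m_n;W_n,P_n)>0,$$

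*then $\varepsilon_r(M_n;W_n,P_n)\to1$.*

To show that this is best possible, we use the *subspace channel*. Its input is a vector in $\mathbb F_q^{r-1}$, and its output is a uniformly random $L$-dimensional subspace containing that vector. Thus $K$ inputs are confusable exactly when they are linearly dependent.

**Theorem 2.** *In Parts (i) and (ii), let $r=K+s$ with $s\in[K]$.*

*(i) For the subspace channel with uniform input, as $q\to\infty$ through powers of two,*

$$\varepsilon_r(M)\to0\ \text{ if }M/q\to0,\qquad \varepsilon_\infty(m)\to1\ \text{ if }m/q^{s/K}\to\infty.$$

*(ii) For every $\delta>0$, there are a fixed channel $W$, distributions $P_n$ on $\mathcal X^n$ (not required to be products), and a rate $R>0$ such that*

$$\varepsilon_r(2^{nR};W^n,P_n)\to0,\qquad \varepsilon_\infty(2^{nR(s+\delta)/K};W^n,P_n)\to1.$$

*(iii) Let $r\le K$. For any sequences $m_n\to\infty$ and $M_n$, there are channels $W_n$ and distributions $P_n$ with $\varepsilon_\infty(m_n)\to1$ and $\varepsilon_r(M_n)\to0$.*

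We now turn to a fixed channel and codewords with i.i.d. letters.

**Corollary 3.** *Let $L+2\le r\le2L+2$. If*

$$R>\frac{L}{r-L-1}I_{L+1},$$

*then $\varepsilon_r(2^{nR};W^n,P^n)\to1$.*

The endpoint $r=2L+2$ says that (1) is sharp for i.i.d. codebooks. This is the phenomenon of [4], and we claim no novelty for it.

To describe the threshold at $r=2L+1$, let $X_1,\dots,X_K$ be i.i.d. with distribution $P$. For $\ell\in[L]$, define

$$\psi_\ell(x_1,\dots,x_\ell):=\Pr\{(x_1,\dots,x_\ell,X_{\ell+1},\dots,X_K)\in\mathcal S\}$$

and

$$J^{(\ell)}:=\sup_{\rho>0}\frac{-\log\mathbb E[\psi_\ell(X_1,\dots,X_\ell)^\rho]}{\ell+\rho(K-\ell)},\qquad J_{L+1}:=\min_{\ell\in[L]}J^{(\ell)}.\tag{3}$$

The bounds in [1] use the first two moments of $\psi_\ell$, whereas (3) uses all positive moments. For a distribution $\tau$ on $\mathcal S$ and $A\subseteq[K]$, let $d_\tau(A):=D(\tau_A\|P^{|A|})$, where $\tau_A$ is the marginal on $A$.

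**Proposition 4.** *(i) For each $\ell\in[L]$,*

$$J^{(\ell)}=\min_\tau\max\left\{\frac{d_\tau([\ell])}{\ell},\frac{d_\tau([K])-d_\tau([\ell])}{K-\ell}\right\}.$$

*Some minimizer is invariant under all coordinate permutations that preserve $[\ell]$.*

*(ii) We have $\frac{L}{L+1}I_{L+1}\le J_{L+1}\le I_{L+1}$. The first inequality is strict unless $I_{L+1}=0$.*

*(iii) For the identity channel, $J_{L+1}=H_\infty(P):=-\log\max_xP(x)$.*

**Theorem 5.** *For every channel $W$ and input distribution $P$,*

$$\lim_{n\to\infty}\varepsilon_{2L+1}(2^{nR};W^n,P^n)=\begin{cases}0,&0\le R<J_{L+1},\\ 1,&R>J_{L+1}.\end{cases}$$

As an example, take $L=2$ and the ternary channel on which three inputs are confusable unless they are all distinct. Its zero-error codes are the trifferent codes. For uniform $P$, we have $J^{(1)}=\frac12\log\frac97$, and $\rho=3$ gives $J^{(2)}\ge\frac15\log\frac{81}{43}>J^{(1)}$. The threshold is therefore $\frac12\log\frac97$ under five-wise independence and $\frac13\log\frac97$ under six-wise independence.

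For the identity channel, we obtain a finer statement that holds for arbitrary distributions.

**Theorem 6.** *Let $W$ be an identity channel, $L+2\le r\le2L+1$, and $M\ge K$. Set $\lambda:=M2^{-H_\infty(P)}$. There are positive constants $c_1,c_2$, depending only on $L$, such that*

$$c_1\min\{1,\lambda\}^K\le\varepsilon_r(M;W,P)\le c_2\lambda.$$

*In particular, along any sequence of such instances, $\varepsilon_r\to0$ if and only if $\lambda\to0$.*

## IV. Proofs

### A. Proof of Theorem 1

Let $A\subseteq[K]$ and $g:\mathcal X^A\to[0,\infty)$. For $C\subseteq A$, let $g_C(x_C)$ be the average of $g$ when the coordinates outside $C$ are i.i.d. with distribution $P$. In particular, $g_\emptyset$ is the mean of $g$. Given a codebook $F$, let $U(g)$ be the average of $g(F\circ\iota)$ over all injections $\iota:A\to[M]$.

If $g$ is supported on $\mathcal S$ and $U(g)>0$, then $F$ fails. We show that $U(g)$ is close to its mean by averaging out a few coordinates at a time. Implied constants in this subsection depend only on $K$.

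**Lemma 7.** *Let $B\subsetneq A$, $M\ge2K$, and $0<\beta\le1$. Let $F$ be $(2|A|-|B|)$-wise independent. Suppose that $w:\mathcal X^B\to[0,\infty)$ satisfies, pointwise,*

$$g_C\le(\beta M)^{|C\setminus B|}w\qquad\text{for all }B\subseteq C\subseteq A.$$

*Then $\mathbb E|U(g)-U(g_B)|=O(\sqrt\beta\,w_\emptyset)$.*

*Proof.* Fix an injection of $B$ into $[M]$ and condition on the corresponding codewords $x_B$. Let $Y$ be the average of $g$ over all extensions of this injection to $A$. Two extensions involve at most $2|A|-|B|$ messages, so the first two conditional moments of $Y$ are those of the i.i.d. case. In particular, its conditional mean is $g_B(x_B)$.

Two extensions that share no further message are conditionally uncorrelated. Suppose they share $j\ge1$ further messages. Averaging first over the codewords used only by the second extension bounds the expected product of their terms by

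$$(\beta M)^jw\,g_B\le(\beta M)^jw^2.$$

The fraction of such pairs is at most $\binom Kj(2K/M)^j$. Hence

$$\operatorname{Var}(Y\mid x_B)\le w(x_B)^2\sum_{j\ge1}\binom Kj(2K\beta)^j=O(\beta\,w(x_B)^2).$$

Take square roots, then average over $x_B$ and over the injection of $B$. ∎

**Lemma 8.** *Let $s\in[K]$, $m\ge1$, $M\ge2K$, and $\beta:=(m^{K/s}/M)^{1/2}\le1$. Suppose $f:\mathcal X^K\to[0,\infty)$ satisfies $f_A\le\Lambda m^{|A|}$ for all $A\subseteq[K]$. If $F$ is $(K+s)$-wise independent, then*

$$\mathbb E|U(f)-f_\emptyset|=O(\Lambda\beta^{1/K}).$$

*Proof.* We prove the same bound for every $g$ on $\mathcal X^A$ with $0\le g\le f_A$, by induction on $j=|A|$. The case $j=0$ is trivial.

Put $N:=\beta M\ge1$ and $t:=\min\{j,s\}$. Fix $A_0\subseteq A$ of size $j-t$. For each $x$, choose a set $B(x)$ that maximizes $g_B(x_B)/N^{|B|}$ over $A_0\subseteq B\subseteq A$. Write

$$g=\sum_Bg^B,\qquad g^B(x):=g(x)\mathbf 1\{B(x)=B\}.$$

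On the support of $g^A$, we have $g_{A_0}\le g/N^t\le\Lambda m^j/N^t$. The mean of $g^A$ is therefore at most $\Lambda m^j/N^t$. Since $t\ge js/K$, this is at most

$$\Lambda(m/N^{s/K})^j=\Lambda\beta^{sj/K}\le\Lambda\beta^{1/K}.$$

Thus $g^A$ contributes at most $2\Lambda\beta^{1/K}$.

Now let $B\ne A$ and $B\subseteq C\subseteq A$. If $(g^B)_C(x_C)>0$, then $B$ is the chosen maximizer at some extension of $x_C$. Consequently,

$$(g^B)_C(x_C)\le g_C(x_C)\le N^{|C\setminus B|}g_B(x_B).$$

Also $2|A|-|B|\le j+t\le K+s$. Lemma 7 with $w=g_B$ replaces $U(g^B)$ by $U((g^B)_B)$ with expected error $O(\Lambda\sqrt\beta)$, which is $O(\Lambda\beta^{1/K})$. The induction hypothesis applies to $(g^B)_B\le f_B$. Summing over $B$ proves the lemma. ∎

To prove Theorem 1, condition an i.i.d. codebook of size $m=m_n$ on failure. Let $Q$ be the distribution of the codewords of its lexicographically first confusable tuple of distinct messages. The function $f:=Q/P_n^K$ is supported on confusable tuples and has mean one. A union bound over tuples of messages gives

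$$f_A\le m^{|A|}/\varepsilon_\infty(m).$$

By Lemma 8, $\mathbb E|U(f)-1|\to0$ uniformly over $r$-wise independent codebooks of size $M_n$. Hence $\Pr\{U(f)=0\}\to0$. ∎

### B. Proof of Theorem 2, Part (i)

**The i.i.d. codebook.** We prove a slightly stronger statement for use in Part (ii). Let $0\le\eta\le1/K$, and let $\mathcal S'$ be a set of linearly dependent $K$-tuples in $\mathbb F_q^{r-1}$ of probability at least $q^{-s-\eta}$. We claim that $m$ i.i.d. uniform vectors contain a tuple of $\mathcal S'$ with probability tending to one whenever

$$m/q^{(s+\eta)/K}\to\infty.\tag{4}$$

Since $r-1=L+s$, the set of all dependent tuples qualifies with $\eta=0$.

Remove from $\mathcal S'$ the tuples in which some $L$ entries are dependent. These have probability $O(q^{-s-1})$. Let $f$ be the indicator of the remaining set, normalized to have mean one. Then $f=O(q^{s+\eta})$.

On the support of $f$, each entry lies in the span of the other $L$ entries. Averaging over any one entry therefore contributes a factor of at most $q^{-s}$, so $f_A=O(q^\eta)$ for every proper subset $A$. It follows that $f_A=O(q^{|A|(s+\eta)/K})$ for all $A$. Lemma 8, with its parameter $s$ set to $K$, proves the claim.

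**The $r$-wise independent codebook.** Enlarge the message set to an additive subgroup $H\subseteq\mathbb F_q$ with $|H|\ge r$ and $\alpha:=|H|/q\to0$. For $a\in H$, put

$$v(a):=(1,a,\dots,a^{r-1}),\qquad F(a):=\lambda_aTv(a).$$

Here $T$ is a uniform $(r-1)\times r$ matrix, and the $\lambda_a$ are independent uniform nonzero scalars. Any $r$ of the vectors $v(a)$ form a basis, so $F$ is $r$-wise independent and uniform.

With probability $1-o(1)$, the matrix $T$ has rank $r-1$, and its kernel is spanned by a uniform nonzero vector $u$. On this event only, we change the distribution of $u$. Given $u$, the matrix remains uniform among those with that kernel.

We first find a condition that preserves $r$-wise independence. Fix a set $A'$ of $r$ messages and write $u=\sum_{a\in A'}\mu_av(a)$. Given $u$ and the scalars, $(F(a))_{a\in A'}$ is uniform among the tuples of rank $r-1$ that satisfy

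$$\sum_{a\in A'}(\mu_a/\lambda_a)F(a)=0.$$

After averaging over the scalars, its distribution depends only on the support of $\mu$. By inclusion–exclusion, it therefore suffices that for every $1\le i\le r-1$ and every $A\subseteq H$ of size $r-i$,

$$\Pr\{u\in\operatorname{span}v(A)\}=\frac{q^{r-i}-1}{q^r-1}.\tag{5}$$

For $0\le j\le r-1$, let $\pi_j$ be the distribution of

$$u=(0,\dots,0,1,\sigma_1,\dots,\sigma_j),$$

where $\sigma_1$ is uniform on $H$ and $\sigma_2,\dots,\sigma_j$ are uniform on $\mathbb F_q$, all independently. We claim that for $|A|=r-i$,

$$\pi_j\{u\in\operatorname{span}v(A)\}=\begin{cases}q^{-i},&i<j,\\ q^{-i}/\alpha,&i=j,\\ 0,&i>j.\end{cases}\tag{6}$$

Regard $u=(u_0,\dots,u_{r-1})$ as the linear functional on polynomials that sends $z^k$ to $u_k$. Then $u\in\operatorname{span}v(A)$ if and only if $u$ annihilates $z^k\prod_{a\in A}(z-a)$ for $0\le k<i$. These equations determine the last $i$ coordinates of $u$ as linear functions of the first $r-i$.

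- If $i<j$, the last $i$ coordinates are uniform and independent of the others.
- If $i=j$, the first equation reads $\sigma_1=\sum_{a\in A}a$. This sum lies in $H$, so the equation holds with probability $1/|H|$. Each further equation contributes $1/q$.
- If $i>j$, the first $r-i$ coordinates vanish, and the equations would force $u=0$.

This proves (6). The mixture $\sum_jw_j\pi_j$ thus satisfies (5) if

$$w_i=\alpha\left(\frac{q^r-q^i}{q^r-1}-\sum_{j>i}w_j\right),\qquad i=r-1,\dots,1.$$

The fraction lies in $[1/2,1]$. Once $r\alpha\le1/2$, this recursion gives $0\le w_i\le\alpha$. We may then set $w_0:=1-\sum_{i\ge1}w_i\ge1-r\alpha$.

Under $\pi_0$, equation (6) shows that $u$ is outside the span of any $r-1$ of the vectors $v(a)$. Hence any $r-1\ge K$ codewords are linearly independent. The failure probability is at most $r\alpha+o(1)$, which tends to zero. ∎

### C. Proof of Theorem 2, Part (ii)

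We encode a vector in $\mathbb F_q^{r-1}$ by $O(\log q)$ letters from a fixed alphabet. The encoding will ensure that confusable tuples are linearly dependent and that at least a $q^{-\eta}$ fraction of dependent tuples are confusable. We combine multiplication on algebraic curves [11] with a digit decomposition like that used in homomorphic encryption [12].

Besides the Riemann–Roch theorem, we need two published facts.

- For every $i\ge1$, there is a function field over $\mathbb F_4$ of genus at most $2^i$ with at least $2^i$ rational places [13].
- A function field of genus $g$ over a finite field has a place of every degree at least $4g+3$ [14, Corollary 5.2.10].

Put $b:=\binom{r-1}{K}$. Fix an integer $a\ge11$ so large that

$$\eta:=b(3K+5)/a<\min\{\delta,1/K\}.$$

For each $n$, choose a function field of genus at most $2n$ with distinct rational places $\infty,\mathfrak p_1,\dots,\mathfrak p_n$ and a place $\mathfrak p$ of degree $an$. The residue field at $\mathfrak p$ is $\mathbb F_q$, where $q=4^{an}$.

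Let $\mathcal L_k$ be the space of functions with no poles except one of order at most $k$ at $\infty$. By Riemann–Roch, reduction at $\mathfrak p$ maps $\mathcal L_{(a+4)n}$ onto $\mathbb F_q$. It also maps $\mathcal L_{3n}$ injectively onto an $\mathbb F_4$-subspace $V$ of dimension at least $n+1$.

**Lifting the minors.** There are $\omega_1,\dots,\omega_a\in\mathbb F_q$ with $\sum_j\omega_jV=\mathbb F_q$. Indeed, for independent uniform $\omega_j$, each of the fewer than $4^{an}$ nonzero linear functionals vanishes on this sum with probability at most $4^{-a(n+1)}$. We can therefore write every $y\in\mathbb F_q$ as

$$y=\sum_{j=1}^a\omega_j\,y^{(j)}(\mathfrak p),$$

where the *digits* $y^{(j)}\in\mathcal L_{3n}$ depend $\mathbb F_4$-linearly on $y$.

For each $\mathbf j\in[a]^K$, choose $h_{\mathbf j}\in\mathcal L_{(a+4)n}$ whose reduction is $\omega_{j_1}\cdots\omega_{j_K}$. Set $e:=a+3K+5$ and

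$$\mu(y_1,\dots,y_K):=\sum_{\mathbf j}h_{\mathbf j}\,y_1^{(j_1)}\cdots y_K^{(j_K)}\in\mathcal L_{(e-1)n}.$$

This function reduces to $y_1\cdots y_K$. For vectors $x_1,\dots,x_K\in\mathbb F_q^{r-1}$, let $\Omega(x_1,\dots,x_K)$ have the $b$ components

$$\sum_\pi\mu(x_{\pi(1),i_1},\dots,x_{\pi(K),i_K}),\qquad i_1<\dots<i_K,$$

where $\pi$ ranges over permutations of $[K]$. In characteristic two, these components reduce to the $K\times K$ minors. Hence $\Omega=0$ implies linear dependence.

On a dependent tuple, every component of $\Omega$ vanishes at $\mathfrak p$. The functions in $\mathcal L_{(e-1)n}$ that vanish at $\mathfrak p$ form a space of dimension at most $(3K+4)n+1$. So $\Omega$ takes at most $q^\eta$ values on dependent tuples. Since $\Omega$ is $\mathbb F_4$-linear in its first argument, no value is more likely than zero under independent uniform inputs. Therefore

$$\Pr\{\Omega=0\}\ge q^{-s-\eta}.\tag{7}$$

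**The channel.** Let $\mathcal R:=\mathbb F_4[z]/(z^e)$. For $t\in[n]$, let $\phi_t(x)\in\mathcal R^{a(r-1)}$ list the local expansions at $\mathfrak p_t$, modulo $z^e$, of all digits of all coordinates of $x$.

In the definition of $\Omega$, replace the digits and the $h_{\mathbf j}$ by their expansions. This gives an alternating $K$-linear map $\Omega_t$ from $(\mathcal R^{a(r-1)})^K$ to $\mathcal R^b$. A function in $\mathcal L_{(e-1)n}$ that vanishes to order $e$ at $n$ places is zero. Thus

$$\Omega(x_1,\dots,x_K)=0\iff\Omega_t(\phi_t(x_1),\dots,\phi_t(x_K))=0\ \text{ for all }t.\tag{8}$$

Let the inputs of $W$ be all pairs $(\Gamma,v)$, where $v\in\mathcal R^{a(r-1)}$ and $\Gamma$ is an alternating $K$-linear map between the spaces above. Its outputs are sets of inputs of two kinds:

- all nonempty sets of at most $L$ inputs;
- all $K$-element sets $\{(\Gamma,v_1),\dots,(\Gamma,v_K)\}$ with $\Gamma(v_1,\dots,v_K)=0$.

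An input reaches exactly the outputs that contain it. This channel does not depend on $n$. Since alternating maps vanish on repeated arguments, $K$ inputs with a common $\Gamma$ are confusable exactly when $\Gamma$ vanishes on them.

Encode $x$ as the word $((\Omega_t,\phi_t(x)))_{t\in[n]}$, and let $P_n$ be the distribution of this word for uniform $x$. By (8), encoded tuples are confusable exactly when $\Omega=0$.

Encoding the codebook of Part (i) shows that $\varepsilon_r\to0$ at every rate $R<2a$. By (4) and (7), $\varepsilon_\infty\to1$ at every rate above $2a(s+\eta)/K$. Since $\eta<\delta$, it remains only to take $R$ sufficiently close to $2a$. ∎

### D. Proof of Theorem 2, Part (iii)

Choose a prime $q\ge n(M_n^2+m_n)$ and a set $E\subseteq\mathbb F_q$ of size $\lceil q/\sqrt{m_n}\rceil$. The inputs are the points of $\mathbb F_q^2$, with the uniform distribution. The outputs are the polynomials of degree at most $L$ whose coefficient of $z^L$ lies in $E$. A point reaches the outputs whose graphs contain it.

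By interpolation, $K$ independent inputs are confusable with probability at least $(1-K^2/q)|E|/q$. Splitting $m_n$ inputs into disjoint $K$-tuples gives $\varepsilon_\infty(m_n)\to1$.

For the other codebook, choose the $M_n$ first coordinates independently and uniformly. If they are distinct, place all the points on one uniformly random polynomial of degree at most $L$. Otherwise, choose the second coordinates independently and uniformly. This codebook is $K$-wise independent, and it fails with probability at most $(M_n^2+|E|)/q\to0$. ∎

### E. Proof of Corollary 3

We record two facts that are also needed later. Fix a distribution $\tau$ on $\mathcal S$ and write $d=d_\tau$.

First, $d$ is supermodular, since it equals an additive set function minus entropy. If $B\subsetneq A$ and $\tau$ is invariant under permutations of $A\setminus B$, then $d(C)$ is a convex function of $|C|$ for $B\subseteq C\subseteq A$. This gives Han's inequality in the form

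$$d(C)-d(B)\le\frac{|C\setminus B|}{|A\setminus B|}\big(d(A)-d(B)\big).\tag{9}$$

Second, let $f$ be the density of $\tau^n$ with respect to $(P^n)^K$. For $\gamma>0$, define

$$g:=f\cdot\mathbf 1\Big\{\big|\tfrac1n\log f_A-d(A)\big|\le\gamma\text{ for all }A\subseteq[K]\Big\}.$$

This function is supported on confusable tuples, and $g_\emptyset\to1$ by the law of large numbers. For all $B\subseteq C$, we have

$$g_C\le f_C,\qquad g_C\le2^{n(d(C)-d(B)+2\gamma)}f_B.\tag{10}$$

To prove the corollary, take $\tau=\tau^*$, the distribution $P^K$ conditioned on $\mathcal S$. It is symmetric and has $d([K])=LI_{L+1}$. By (9) and (10), $g_C\le m^{|C|}$ for all $C$, where $m:=2^{n(LI_{L+1}/K+2\gamma)}$. For $s=r-K$ and small $\gamma$, we have $m^K/2^{nRs}\to0$. Lemma 8 now gives $\mathbb E|U(g)-1|\to0$. ∎

### F. Proof of Proposition 4

(i) Fix the marginal $Q=\tau_{[\ell]}$, which must be supported on $\{\psi_\ell>0\}$. The least possible value of $d_\tau([K])-d_\tau([\ell])$ is $\mathbb E_Q[-\log\psi_\ell]$. It is attained by drawing the remaining coordinates from $P^{K-\ell}$ conditioned on confusability. The stated minimum therefore equals

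$$\min_Q\max_{0\le t\le1}\left\{\frac t\ell D(Q\|P^\ell)+\frac{1-t}{K-\ell}\mathbb E_Q[-\log\psi_\ell]\right\}.$$

The expression in braces is convex and permutation invariant in $Q$, so a minimizer can be symmetrized. It is linear in $t$, so the minimum and maximum can be exchanged.

Put $t=\ell/(\ell+\rho(K-\ell))$ and use

$$\min_Q\big\{D(Q\|P^\ell)-\rho\,\mathbb E_Q\log\psi_\ell\big\}=-\log\mathbb E[\psi_\ell^\rho].$$

This gives (3), with the endpoints $t=0,1$ covered by continuity.

(ii) Setting $\rho=1$ gives the lower bound. Setting $\ell=1$ and $\tau=\tau^*$ in Part (i), and applying (9), gives the upper bound.

Suppose $J^{(\ell)}=LI_{L+1}/K$. A minimizer then has $d([K])\le LI_{L+1}$, which forces $\tau=\tau^*$. Both terms in the maximum must equal $LI_{L+1}/K$. The convex sequence $(d([j]))_{j=0}^K$ thus meets its chord at an interior point and is linear.

It follows that $d([K])=Kd([1])$, so $\tau^*$ is a product distribution. Its support $\mathcal S$ contains every constant tuple. Hence $\mathcal S=\mathcal X^K$ and $I_{L+1}=0$.

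(iii) For the identity channel, the ratio in (3) equals $-\log\|P\|_{\ell+\rho(K-\ell)}$. This is nondecreasing in $\rho$ and tends to $H_\infty(P)$. ∎

### G. Proof of Theorem 5

**Converse.** Choose $\ell$ and $\gamma>0$ with $R>J^{(\ell)}+3\gamma$. Put $M=\lfloor2^{nR}\rfloor$ and $\beta=2^{-n\gamma}$. Construct $f$ and $g$ as in Subsection E from the symmetric minimizer in Proposition 4. For large $n$, (9) and (10) give

$$g_C\le(\beta M)^{|C|-\ell}f_{[\ell]}\quad(C\supseteq[\ell]),\qquad g_C\le(\beta M)^{|C|}\quad(C\subseteq[\ell]).$$

Apply Lemma 7 first to $g$ with $B=[\ell]$, and then to $g_{[\ell]}$ with $B=\emptyset$. These steps require independence of orders $2K-\ell$ and $2\ell$, both at most $2L+1$. We obtain $\mathbb E|U(g)-1|\to0$, so the failure probability tends to one.

**Achievability.** The following lemma avoids many disjoint rare events at once. Its bound does not depend on their number.

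**Lemma 9.** *Let $Z_1,\dots,Z_M$ be independent random variables with finite ranges, partitioned into groups of size at most $c$. Each group has a bad event determined by its variables. Suppose that each bad event has conditional probability at most $\eta$ given any values of any $L$ or fewer variables.*

*Then there is a joint distribution with the same marginals on every set of at most $2L+1$ variables, under which the probability that any bad event occurs is at most $2(2c+1)^L\eta$.*

*Proof.* Put $\delta:=(2c+1)^L\eta$. We may assume $0<\delta\le1/2$.

Fix a group, with distribution $\nu$ and bad event $\mathcal B$. Let $\Pi$ be the orthogonal projection in $L^2(\nu)$ onto the span of the functions of at most $L$ variables. Hoeffding's decomposition gives

$$\Pi h=\sum_{|A|\le L}\sum_{C\subseteq A}(-1)^{|A\setminus C|}\,\mathbb E[h\mid Z_C].$$

There are at most $(2c+1)^L$ terms. Hence the operator $Th:=\Pi(\mathbf 1_{\mathcal B}h)$ satisfies $\|Th\|_\infty\le\delta\|h\|_\infty$.

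Let $h:=\sum_{i\ge0}T^i1$. This function lies in the range of $\Pi$ and satisfies $\|h-1\|_\infty\le\delta/(1-\delta)$. Therefore

$$0\le h\le\frac1{1-\delta},\qquad\Pi(\mathbf 1_{\mathcal B^c}h)=h-Th=1.$$

So $\nu_0:=\mathbf 1_{\mathcal B^c}h\,\nu$ is a probability distribution that avoids $\mathcal B$ and agrees with $\nu$ on any $L$ or fewer variables. The upper bound on $h$ lets us write

$$\nu=(1-\delta)\nu_0+\delta\nu_1,$$

where $\nu_1$ is a probability distribution that also has these marginals.

Now toss one coin for all groups. With probability $1-\delta$, every group uses its $\nu_0$. Otherwise, every group uses its $\nu_1$. Given the coin, sample the groups independently. A bad event can occur only in the second case.

A set of at most $2L+1$ variables contains more than $L$ variables from at most one group. In all other groups, the selected variables have the correct distribution for either outcome of the coin. Averaging over the coin restores the distribution in the exceptional group. ∎

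Fix $R<R'<J_{L+1}$. Put $M=\lfloor2^{nR}\rfloor$, $N=2^{nR'}$, and $\xi=nM/N$. Give each message $n$ *candidates*, each carrying an independent word with distribution $P^n$. We will select one candidate per message.

For $\ell\in[L]$, call a set of $\ell$ candidates *heavy* if the function $\psi_\ell$ of $(W^n,P^n)$ exceeds $N^{-(K-\ell)}$ at its words. This function factors over positions. Choose $\rho$ for which the ratio in (3) is at least $R'$. By Markov's inequality, a given set is heavy with probability at most

$$N^{\rho(K-\ell)}\big(\mathbb E[\psi_\ell^\rho]\big)^n\le N^{-\ell}.$$

The probability that any heavy set exists is thus at most $\sum_{\ell\in[L]}\xi^\ell\to0$.

A *conflict* is a set of $K$ candidates of distinct messages whose words are confusable. Call it *light* if it has no heavy subset. Join two messages if they have candidates in a common conflict. Fix an integer $t$ with $t(R'-R)>KR$, and put $c:=tK$.

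*Claim.* With probability tending to one, the conflicts in each connected component involve at most $c$ candidates in total.

If a component violates this bound, connectivity lets us choose conflicts $e_0,\dots,e_t$ in it with the following property. Each $e_i$ with $i\ge1$ contains a previously unused candidate and involves a previously used message.

We count such sequences of light conflicts. Condition on the words of the at most $c$ candidates in $e_0,\dots,e_{i-1}$. The expected number of choices of $e_i$ that reuse exactly $j\in[L]$ candidates is at most

$$c^j(nM)^{K-j}N^{-(K-j)}=c^j\xi^{K-j}.$$

If $e_i$ reuses no candidate, it contains one of at most $cn$ unused candidates of the previously used messages. Conditioning also on that candidate's word bounds the expected number of these choices by $cn\xi^L$.

The expected number of sequences is therefore at most $(nM)^K\,O(n\xi)^t$, which tends to zero. Since all conflicts are light with probability tending to one, the claim follows.

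Condition on candidate words for which the bound in the claim holds. Apply Lemma 9 to uniform indices $Z_1,\dots,Z_M\in[n]$, with the components as groups. The bad event of a group is that all candidates of one of its conflicts are selected. There are at most $\binom cK$ conflicts in the group, and fixing $L$ indices leaves an index of each conflict free. We may thus take $\eta=\binom cK/n$, which gives failure probability $O(1/n)$.

When the bound in the claim does not hold, select the indices independently and uniformly. In both cases, any $2L+1$ indices are independent and uniform given all the candidate words. The corresponding codewords are therefore exactly i.i.d. with distribution $P^n$. ∎

### H. Proof of Theorem 6

**Lower Bound.** Let $x$ have maximal probability $p$. Put $m:=\min\{M,K+\lfloor1/p\rfloor\}$, and let $Z$ count the occurrences of $x$ among the first $m$ codewords. Bonferroni's inequality states that

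$$\mathbf 1\{Z\ge K\}\ge\binom ZK-K\binom Z{K+1}.$$

Since $r\ge K+1$, taking expectations gives

$$\Pr\{Z\ge K\}\ge\binom mKp^K\left(1-\frac{K(m-K)p}{K+1}\right)\ge\frac{\min\{1,\lambda\}^K}{(K+1)K^K}.$$

**Upper Bound.** We may assume $r=2L+1$ and $\lambda\le1$. Greedily partition $\mathcal X$ into cells with probabilities in $[1/M,3/M]$. Partition $[0,1)$ into half-open intervals of the corresponding lengths.

Choose a prime $q\in[M,2M]$ and a uniformly random monic polynomial $\varphi$ of degree $r$ over $\mathbb F_q$. Assign message $j$ to the cell whose interval contains $(\varphi(j)+V_j)/q$. Here $\varphi(j)\in\{0,\dots,q-1\}$, and the $V_j$ are independent and uniform on $[0,1)$.

These cell labels are $r$-wise independent with the correct distribution. The polynomial takes each value at most $r$ times, and each cell's interval meets at most seven of the intervals $[i/q,(i+1)/q)$. Hence every cell receives at most $c:=7r$ messages.

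Condition on the labels. Consider independent codewords, each distributed as $P$ conditioned on its cell, and group them by cell. Each of these conditional distributions has atoms of size at most $\lambda$. Given any $L$ codewords, a group therefore contains $K$ equal codewords with probability at most $\binom cK\lambda$.

Lemma 9 supplies a distribution with failure probability $O(\lambda)$ and the same conditional $r$-wise marginals. Each such marginal depends only on the labels of the messages involved. Averaging over the labels gives an $r$-wise independent codebook with distribution $P$. ∎

## V. Conclusion

For i.i.d. letters and $I_{L+1}>0$, the independence order $2L+2$ used in the converse of [1] is exactly the order needed to force the i.i.d. threshold. At order $2L+1$, the threshold rises to $J_{L+1}$. For $L+2\le r\le2L+2$, the optimal bound on the gain in rate, over all channels and codeword distributions, is the factor $(L+1)/(r-L-1)$.

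Our examples for $r\le2L$ use growing alphabets or dependent letters. For a general fixed channel with i.i.d. letters, we have not determined the threshold in that range, nor whether Corollary 3 is tight there.
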